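# A Lie-Algebraic Characterization of Trim Turnpikes for Fully Actuated Mechanical Systems with Distant Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity turnpikes explain why optimal motions of translation invariant systems follow trim primitives. We ask for which symmetry groups this remains true when the distance to the target may grow linearly with the horizon. We consider fully actuated systems on a connected Lie group, without state or input constraints, and costs that are uniformly convex in velocity and acceleration, with bounded Hessian. For every such cost, optimal solutions stay near trims outside a vanishing fraction of the horizon if and only if no quotient of the Lie algebra is noncompact simple or a Euclidean motion algebra. They stay near trims throughout the interior of the horizon, again for every such cost, if and only if the Lie algebra is the direct sum of a compact semisimple and a nilpotent one. Both rates are polynomial. The rigid motion groups fail the first criterion, but satisfy it once dilations are added.

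## 1 Introduction

Many motion planners concatenate motions of constant body velocity, called trim primitives, with short maneuvers in between. The idea goes back to Dubins [6] and was developed for general symmetry groups in [11].

Faulwasser, Flaßkamp, Ober-Blöbaum and Worthmann [7, 8] used turnpike theory to explain when such motions are optimal. They treat invariance under translations and relate velocity turnpikes to dissipativity. For the double integrator they obtain the rate $1/T$, where $T$ is the horizon. Manifold turnpikes for cyclic variables were introduced in [9]. Trélat [19] allowed targets that move away as $T$ grows, again for translations. Exponential trim turnpikes for possibly non-abelian groups were obtained in [10] by passing to the quotient by the group, a step that does not retain a terminal condition on the group variable.

We ask a different question: *for which symmetry groups is it optimal to move on trims, whatever the convex cost and wherever the target?* Since the target may lie at a distance of order $T$, no single trim can serve as the turnpike. For unconstrained, fully actuated systems and uniformly convex costs with bounded Hessian, the answer depends only on the Lie algebra.

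| Type | Examples | Optimal solutions |
|---|---|---|
| I: compact semisimple $\oplus$ nilpotent | $\mathbb R^n$, $SO(3)$, Heisenberg group | Near trims except at the two ends |
| II: neither I nor III | Affine group of the line, similarity groups | Near trims for most of the time, but maneuvers can occur in mid-horizon |
| III: has a noncompact simple or Euclidean motion quotient | $SE(2)$, $SE(3)$, $SL_2(\mathbb R)$ | Away from all trims for a positive fraction of the time, for some costs and targets |

The closest geometric results concern nilpotent groups. There, large distances are determined to first order by the norm induced on the abelianization [18], with a polynomial error [3, Proposition 3.1]. Infinite geodesics in Carnot groups are studied in [14, 15]. Our Proposition 9 is an estimate of this kind for all groups of types I and II, including those of exponential growth. Correcting an endpoint one layer at a time, at several points of a path, is an idea from [15, 16]. We also use the exponential distortion studied in [13, 17].

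Section 2 fixes the setting. Section 3 derives the turnpike from dissipativity, and Section 4 sharpens it by means of the adjoints. Converse results follow in Section 5, examples in Section 6, and open points in Section 7.

## 2 Preliminaries

### 2.1 Symmetry Groups and Trims

Let $G$ be a connected Lie group of dimension $n\ge1$. Denote its Lie algebra by $\mathfrak g$ and the radical by $\mathfrak r$. Put $\mathfrak g'=[\mathfrak g,\mathfrak g]$, and let $\pi:\mathfrak g\to\mathfrak g/\mathfrak g'$ be the projection. Fix a Euclidean norm on $\mathfrak g$, and let $\|g\|$ be the distance from $1_G$ to $g$ in the associated left-invariant metric. We consider
$$\dot q=qv,\qquad \dot v=u,\qquad q\in G,\quad v,u\in\mathfrak g. \tag{1}$$
A fully actuated invariant system takes this form when the acceleration is used as the control.

A *motion* is a pair $z=(v,u)$ with $v\in H^1$ and $u=\dot v$. Its *displacement* on $[t_1,t_2]$ is $q(t_1)^{-1}q(t_2)$. The *trims* are the motions with $u=0$.

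**Definition 1 (Types).** Let $V$ be a Euclidean space and let $\mathfrak k\ne0$ be a subalgebra of $\mathbb R\,\mathrm{Id}+\mathfrak{so}(V)$ acting irreducibly. We call $\mathfrak k\ltimes V$ a *Euclidean motion algebra* if $\mathfrak k\subseteq\mathfrak{so}(V)$, and a *similarity algebra* otherwise. A Lie algebra is

- of *type I* if it is the direct sum of a compact semisimple and a nilpotent algebra, either of which may be zero;
- of *type III* if one of its quotients is noncompact simple or a Euclidean motion algebra;
- of *type II* otherwise.

Type I passes to quotients, and minimal abelian ideals of type I algebras are central. Hence types I and III are disjoint.

We use the standard fact that $[\mathfrak g,\mathfrak r]$ is nilpotent and acts as zero in every finite-dimensional irreducible representation [2, Ch. I, §5.3]. Call $Y\in\mathfrak g$ *contracted* if $e^{t\operatorname{ad}X}Y\to0$ as $t\to\infty$ for some $X$. The subalgebra $\mathfrak e$ generated by the contracted elements is invariant under automorphisms, so it is an ideal. For types I and II it is the Lie algebra of the exponential radical of [13, 17].

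**Lemma 2.** *Let $\mathfrak g$ be of type I or II.*

*(a) If $\mathfrak g$ is of type II, one of its quotients is a similarity algebra.*

*(b) The ideal $\mathfrak e$ is the smallest one with a quotient of type I, and $\mathfrak e\subseteq[\mathfrak g,\mathfrak r]$.*

*Proof.* (a) Let $\mathfrak h$ be a quotient of least dimension that is not of type I, with Levi decomposition $\mathfrak s\ltimes\mathfrak r_0$. Then $\mathfrak s$ is compact and $\mathfrak r_0\neq0$. A minimal ideal $V\subseteq\mathfrak r_0$ is abelian and is an irreducible $\mathfrak h$-module.

The operators $\operatorname{ad}X|_V$ with $X\in\mathfrak r_0$ commute with the action of $\mathfrak h$. By Schur's lemma, they generate together with $\mathrm{Id}$ a field $\mathbb R$ or $\mathbb C$. Average an inner product over the unit sphere of this field and over the compact group generated by $\mathfrak s$. Then $\mathfrak h$ acts through $\mathbb R\,\mathrm{Id}+\mathfrak{so}(V)$.

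By minimality, $\mathfrak r_0/V$ is nilpotent and $[\mathfrak s,\mathfrak r_0]\subseteq V$. We find a subalgebra $\mathfrak c$ complementary to $V$.

- Suppose some $X\in\mathfrak r_0$ acts nontrivially on $V$. Then $\operatorname{ad}X$ is invertible on $V$ and nilpotent on $\mathfrak h/V$. Take for $\mathfrak c$ its generalized kernel.
- Otherwise $\mathfrak r_0$ is nilpotent. Complete reducibility gives $\mathfrak r_0=V\oplus W$ with $[\mathfrak s,W]=0$. As $\mathfrak h$ is not of type I, the irreducible $\mathfrak s$-module $V$ is nontrivial. So $W$ is the centralizer of $\mathfrak s$ in $\mathfrak r_0$, and we take $\mathfrak c=\mathfrak s\oplus W$.

In both cases $\mathfrak c$ acts nontrivially on $V$. Dividing by the kernel of this action gives an algebra $\mathfrak k\ltimes V$ as in Definition 1. By hypothesis it is not a Euclidean motion algebra.

(b) In type I, every $\operatorname{ad}X$ has imaginary spectrum. Thus $\mathfrak e$ maps to zero in every quotient of type I, in particular in $\mathfrak g/[\mathfrak g,\mathfrak r]$. Conversely, every $\operatorname{ad}X$ has imaginary spectrum on $\mathfrak g/\mathfrak e$. So this algebra has no similarity quotient, and it is of type I by (a). ∎

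**Lemma 3.** *Let $G$ be simply connected and of type I or II. Suppose that $\mathfrak g$ is not the direct sum of a compact semisimple and an abelian algebra. Then there is a nonzero abelian ideal $\mathfrak a\subseteq\mathfrak g'$ with*
$$\|\exp(sX)\|\le C\sqrt{1+s}\,\bigl(1+\|\exp X\|\bigr)\qquad(X\in\mathfrak a,\ s\ge0). \tag{2}$$
*If $\mathfrak e\ne0$, one can take the last nonzero term of the lower central series of $\mathfrak e$, and then*
$$\|\exp X\|\le C\log(2+|X|)\qquad(X\in\mathfrak a). \tag{3}$$

*Proof.* Let $\mathfrak e\neq0$. If $X$ contracts $Y$, the contraction is exponential. The identity
$$\exp(sY)=\exp(-tX)\exp(se^{t\operatorname{ad}X}Y)\exp(tX)$$
then gives $\|\exp(sY)\|\le C\log(2+|s|)$.

Let $\mathfrak e$ have step $k$. The ideal $\mathfrak a$ has a basis of brackets $Z=[Y_1,[Y_2,\dots,Y_k]]$ of contracted elements. By the Baker–Campbell–Hausdorff formula, $\exp(sZ)$ is the corresponding group commutator of $\exp(sY_1),\exp Y_2,\dots,\exp Y_k$. This proves (3).

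By Ado's theorem, $G$ has a representation $\Phi$ with injective derivative. For $X\in\mathfrak a\subseteq[\mathfrak g,\mathfrak r]$, the operator $d\Phi(X)$ is nilpotent, so it is a fixed polynomial in $\Phi(\exp X)$. Since $|\Phi(g)|\le e^{C\|g\|}$, we get $\log(2+|X|)\le C(1+\|\exp X\|)$. Together with (3), this gives (2).

If $\mathfrak e=0$, then $\mathfrak g$ is of type I and its nilpotent summand has step $k\ge2$. Let $\mathfrak a$ be the last nonzero term of the lower central series of that summand. Guivarc'h's estimate [12] gives $\|\exp X\|\asymp|X|^{1/k}$ for $X\in\mathfrak a$ with $|X|\ge1$, which implies (2). ∎

### 2.2 Optimal Control with Distant Targets

We consider the optimal control problem (OCP)
$$\begin{aligned}\underset{u\in L^2([0,T],\mathfrak g)}{\text{minimize}}\quad&J(z)=\int_0^T\ell(v,u)\,dt\\ \text{subject to}\quad&(1),\quad (q,v)(0)=(1_G,v_0),\quad(q,v)(T)=(q_T,v_T).\end{aligned}\tag{4}$$
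Its value is denoted by $J^\star$. Throughout, $\ell$ is $C^1$ and
$$\ell(z)\ge c|z|^2-C,\qquad|\nabla\ell(z)|\le C(1+|z|). \tag{5}$$
We call $\ell$ *regular* if it is $C^2$ and $c\,\mathrm{Id}\preceq\nabla^2\ell\preceq C\,\mathrm{Id}$. For regular costs, optimal solutions exist by Lemma 5(a) and the direct method in $H^1$.

The data are *$R$-bounded* if
$$T\ge1,\qquad |v_0|,|v_T|\le R,\qquad\|q_T\|\le RT.$$
Constants $c,C>0$ may depend on $G$, $\ell$ and $R$, but not otherwise on the data. Lebesgue measure is denoted by $\mu$.

**Definition 4 (Moving on trims).** Optimal solutions *move on trims on average* if, for all $R,\varepsilon>0$,
$$\mu\{t:|u^\star(t)|>\varepsilon\}=o(T)$$
uniformly over all optimal solutions with $R$-bounded data. They *move on trims pointwise* if, for all $R,\varepsilon>0$, there is $\bar\nu$ such that all these solutions satisfy $|u^\star|\le\varepsilon$ almost everywhere on $[\bar\nu,T-\bar\nu]$.

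**Lemma 5 (Concatenation).** *Let the data be $R$-bounded.*

*(a) $J^\star\le CT$.*

*(b) Let $z_1,\dots,z_M$ be motions of total duration $T$ with $\sum_i\int|z_i|^2\le R'T$. Let their initial and final velocities be bounded by $\rho\ge1$, and let $g_i$ be their displacements. If $h_0g_1h_1\cdots g_Mh_M=q_T$, then*
$$J^\star\le\sum_iJ(z_i)+C\Bigl(\rho^2M+\sum_i\|h_i\|\Bigr).$$
*Here $C$ may depend on $R'$, but not on $\rho$ or $M$.*

*Proof.* Fix smooth functions $\phi,\psi$ on $[0,1]$ with
$$\phi(0)=\phi(1)=0,\quad\int\phi=1,\qquad\psi(0)=1,\quad\psi(1)=0,\quad\int\psi=0.$$
The velocities $\psi(t)w$ and $\psi(1-t)w$ stop and start the system with no net displacement. The velocity $\phi(t)X$ leads from rest to rest with displacement $\exp X$. Every $h\in G$ is a product of at most $C(1+\|h\|)$ factors $\exp X$ with $|X|\le1$. So any two velocities $w,w'$ are joined by a *maneuver* with displacement $h$, duration at most $C(1+\|h\|)$, and
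$$\int|z|^2\le C(1+|w|^2+|w'|^2+\|h\|).$$
A maneuver can be prolonged by waiting at rest.

Speeding up a motion by $\theta\ge1$ means replacing $v(t)$ by $\theta v(\theta t)$. This preserves the displacement and divides the duration by $\theta$. For bounded $\theta$, (5) shows that the cost changes by at most $C(\theta-1)\int(1+|z|^2)$.

For (a), take a large constant $\theta$. Join $v_0/\theta$ to $v_T/\theta$ with displacement $q_T$ in time $\theta T$, and speed up by $\theta$.

For (b), the $M+1$ maneuvers with displacements $h_i$ need at most the time $\tau=C(M+\sum\|h_i\|)$. If $\tau>T/2$, the claim follows from (a) and $\ell\ge-C$. Otherwise, speed up all $z_i$ by $T/(T-\tau)\le1+2\tau/T$, at a cost of at most $C\tau$. The maneuvers fill the time gained and cost at most $C(\tau+\rho^2M)$. ∎

**Lemma 6 (Bounded velocity).** *Optimal solutions with $R$-bounded data satisfy $\int_0^T|z^\star|^2\le CT$ and $|v^\star|\le C$.*

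*Proof.* The first bound follows from (5) and Lemma 5(a). Let $\rho>\max(R,1)$, and let $I$ be a component of $\{|v^\star|>\rho\}$. Replace the motion on $I$ by rest, and insert its displacement $h$, for which $\|h\|\le\int_I|v^\star|$. Lemma 5(b) and (5) give
$$c\int_I|z^\star|^2\le C\rho^2+C\int_I(1+|v^\star|),$$
with constants independent of $\rho$. For a large fixed $\rho$, the last term is absorbed on the left. Hence $|v^\star|^2\le\rho^2+2\int_I|v^\star||u^\star|\le C$ on $I$. ∎

Consequently, the restriction of an optimal solution to an interval of length at least one is optimal with $C$-bounded data. The same holds for its lift to the universal cover. In Sections 3 and 4 we may therefore assume that $G$ is simply connected.

## 3 Trim Turnpikes and Dissipativity

We adapt [8, Definition 7] by allowing one trim for each mean velocity in $\mathfrak g/\mathfrak g'$.

**Definition 7 (Dissipativity).** OCP (4) is *strictly dissipative* if there is a continuous, strictly increasing $\alpha$ with $\alpha(0)=0$ and the following property. For every $a\in\mathfrak g/\mathfrak g'$ there are a trim $\bar z_a=(\bar v_a,0)$ with $\pi\bar v_a=a$, a functional $\lambda_a$ vanishing on $\mathfrak g'$, and a storage function $S_a$, such that all motions satisfy
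$$S_a(v(t_2))-S_a(v(t_1))\le\int_{t_1}^{t_2}\Bigl(\ell(z)-\ell(\bar z_a)-\langle\lambda_a,v-\bar v_a\rangle-\alpha(|z-\bar z_a|)\Bigr)dt. \tag{6}$$
Moreover, $\bar v_a$ and $S_a(v)$ are bounded when $a$ and $v$ are bounded.

Testing (6) on trims shows that $\bar v_a$ is the unique minimizer of $\ell(v,0)$ subject to $\pi v=a$. We call $\mathcal T=\{\bar z_a\}$ the set of *optimal trims* and put
$$\Theta_T(\varepsilon)=\{t\in[0,T]:\operatorname{dist}(z^\star(t),\mathcal T)>\varepsilon\}.$$
As for steady states [5], convexity provides a linear storage function.

**Lemma 8.** *For a regular cost, OCP (4) is strictly dissipative with $\alpha(r)=cr^2$, and*
$$\mathcal T=\{(v,0):\ell_v(v,0)\text{ vanishes on }\mathfrak g'\}.$$

*Proof.* Let $\bar v_a$ be the constrained minimizer. It is characterized by the vanishing of $\lambda_a=\ell_v(\bar z_a)$ on $\mathfrak g'$. Put $S_a(v)=\langle\ell_u(\bar z_a),v\rangle$ and integrate
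$$\ell(z)\ge\ell(\bar z_a)+\langle\nabla\ell(\bar z_a),z-\bar z_a\rangle+c|z-\bar z_a|^2. \qquad ∎$$

Inequality (6) suggests replacing each piece of a motion by the optimal trim with the same mean of $\pi v$. This changes the endpoint, possibly by a distance of order $T$. The next result repairs the endpoint by short insertions along the path. Let $\Pi:G\to\mathfrak g/\mathfrak g'$ be the homomorphism with derivative $\pi$.

**Proposition 9 (Endpoint correction).** *Let $G$ be simply connected and of type I or II, and put $\delta=1/(2n-1)$. Suppose that $L\ge1$, $\|g_i\|,\|\bar g_i\|\le L$ and $\Pi g_i=\Pi\bar g_i$ for $i=1,\dots,M$. Then there are $h_i\in G$ with*
$$\bar g_1h_1\cdots\bar g_Mh_M=g_1\cdots g_M,\qquad\sum_i\|h_i\|\le CLM^{1-\delta},$$
*where $C$ depends only on $G$ and its metric.*

*Proof.* We use induction on $n$. If $\mathfrak g$ is compact semisimple plus abelian, then $\ker\Pi$ is compact, and one bounded element $h_M$ suffices. This includes $n=1$.

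Otherwise take $\mathfrak a$ from Lemma 3. The group $G/\exp\mathfrak a$ is simply connected, is not of type III, and has the same abelianization. Its dimension lies between $1$ and $n-1$, so the claim holds there with $\delta'=1/(2n-3)$. In the quotient metric, projection does not increase length, and every element has a lift of the same length.

Put $m=\lceil M^{1/(1+2\delta')}\rceil$. Split the indices into $N\le2M/m$ consecutive blocks of size at most $m$. Apply the induction hypothesis to each block and lift the resulting $h_i$ to $G$. Let $P_j$ and $\bar P_j$ be the products of the $g_i$ and of the $\bar g_ih_i$ over block $j$. Then
$$P_j=\bar P_j\exp X_j,\qquad X_j\in\mathfrak a,\qquad\|\exp X_j\|\le CLm.$$
Write $Q_j=\bar P_1\cdots\bar P_j$. Since $\mathfrak a$ is an abelian ideal, all real numbers $s_j$ satisfy
$$\prod_{j=1}^N\bar P_j\exp(s_jX_j)=\exp\Bigl(\sum_js_j\operatorname{Ad}_{Q_j}X_j\Bigr)Q_N. \tag{7}$$
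For $s_1=\dots=s_N=1$, this is $g_1\cdots g_M$.

Apply Carathéodory's theorem to the mean of the vectors $\operatorname{Ad}_{Q_j}X_j$. It shows that the same sum is obtained with weights $s_j\in[0,N]$ of which at most $n$ are nonzero. Multiply the last $h_i$ of block $j$ on the right by $\exp(s_jX_j)$. By (2), the total length is now at most
$$CL\bigl(Nm^{1-\delta'}+\sqrt N\,m\bigr)\le CL\bigl(Mm^{-\delta'}+\sqrt{Mm}\bigr)\le CLM^{1-\delta'/(1+2\delta')}.$$
Finally, $\delta'/(1+2\delta')=\delta$. ∎

**Theorem 10 (Dissipativity implies a trim turnpike).** *Let $\mathfrak g$ be of type I or II, let (5) hold, and let OCP (4) be strictly dissipative. Every optimal solution with $R$-bounded data satisfies*
$$\int_0^T\alpha(|z^\star(t)-\bar z(t)|)\,dt\le CT^{1-\frac1{2n}} \tag{8}$$
*for a function $\bar z:[0,T]\to\mathcal T$ that is constant on each of $M=\lfloor T^{1-1/(2n)}\rfloor$ intervals of equal length. In particular,*
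$$\mu[\Theta_T(\varepsilon)]\le CT^{1-\frac1{2n}}/\alpha(\varepsilon).$$

*Proof.* The intervals $I_i$ have length $L=T/M\ge1$. Let $a_i$ be the mean of $\pi v^\star$ on $I_i$, and set $\bar z=\bar z_{a_i}$ there. The $a_i$ are bounded by Lemma 6. On $I_i$, the term with $\lambda_{a_i}$ in (6) integrates to zero. Summing over $i$ gives
$$J^\star\ge\sum_iL\,\ell(\bar z_{a_i})-CM+\int_0^T\alpha(|z^\star-\bar z|)\,dt.$$

Let $g_i$ be the displacement of $z^\star$ on $I_i$, and let $\bar g_i=\exp(L\bar v_{a_i})$. Both have length at most $CL$, and $\Pi g_i=La_i=\Pi\bar g_i$. Proposition 9 and Lemma 5(b) give
$$J^\star\le\sum_iL\,\ell(\bar z_{a_i})+C\bigl(M+TM^{-\delta}\bigr).$$
Both $M$ and $TM^{-\delta}$ are $O(T^{1-1/(2n)})$, so (8) follows. ∎

**Remark 11.** For large $T$, the proof also produces a plan made of trims and maneuvers. Both the time it spends on maneuvers and its excess cost are $O(T^{1-1/(2n)})$.

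## 4 Optimality Conditions and Pointwise Estimates

In this section $\ell$ is regular, $\mathfrak g$ is of type I or II, and $z$ is optimal with $R$-bounded data.

The derivative of the endpoint map, translated to $1_G$ from the right, is $w\mapsto\int_0^T\operatorname{Ad}_qw\,dt$ for $w\in H_0^1$. For $t_0\in[0,T-1]$ and $X\in\mathfrak g$, define
$$w_{t_0,X}(t)=\phi(t-t_0)\operatorname{Ad}_{q(t)^{-1}q(t_0)}X$$
on $[t_0,t_0+1]$, and extend it by zero. Its image is $\operatorname{Ad}_{q(t_0)}X$, so the derivative is onto. The multiplier rule yields $p\in\mathfrak g^*$ such that $\lambda(t)=p\circ\operatorname{Ad}_{q(t)}$ satisfies
$$dJ(z)w=\int_0^T\langle\nabla\ell(z),(w,\dot w)\rangle\,dt=\int_0^T\langle\lambda,w\rangle\,dt\qquad(w\in H^1_0).$$
Thus
$$\frac d{dt}\ell_u(z)=\ell_v(z)-\lambda,\qquad\langle\dot\lambda,X\rangle=\langle\lambda,[v,X]\rangle. \tag{9}$$
In the notation of [8], $\lambda_q=-\lambda$ and $\lambda_v=-\ell_u$. The condition $\lambda_q=0$ of [8, Proposition 10] is replaced here by the vanishing of $\lambda$ on $\mathfrak g'$.

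By construction and Lemma 6,
$$dJ(z)w_{t_0,X}=\langle\lambda(t_0),X\rangle,\qquad\|w_{t_0,X}\|_{H^1}\le C|X|. \tag{10}$$
For an ideal $\mathfrak i$, let $\Lambda_{\mathfrak i}(t)$ be the norm of the restriction of $\lambda(t)$ to $\mathfrak i$. By (9), it changes by at most a bounded factor in unit time. Since $\int|z|^2\le C$ on unit intervals, (10) shows that $\lambda$ is bounded. Put $\gamma=(8n)^{-n}$.

**Lemma 12.** *Let $0<\eta\le1$, and let $I\subseteq[0,T]$ be an interval of length at least $1/\eta$. If $\Lambda_{\mathfrak e}\le C\eta$ on $I$, then $\Lambda_{\mathfrak g'}\le C'\eta^\gamma$ on $I$.*

*Proof.* We first show that every interval $I'\subseteq[0,T]$ of length $\tau\ge1$ satisfies
$$\min_{I'}\Lambda_{\mathfrak g'}\le C\tau^{-1/(4n)}. \tag{11}$$
Apply Theorem 10 on $I'$. There are at least $\tau/2$ non-overlapping unit intervals on which $\bar z$ is constant. On one of them, say $[t_0,t_0+1]$, we have $\int|z-\bar z|^2\le C\tau^{-1/(2n)}$.

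For $X\in\mathfrak g'$, the variation $w=w_{t_0,X}$ takes values in $\mathfrak g'$. So $\int\langle\nabla\ell(\bar z),(w,\dot w)\rangle=0$ by Lemma 8. Subtract this from (10) and use that $\nabla\ell$ is Lipschitz. This gives (11).

Since $\mathfrak g/\mathfrak e$ is of type I, there are ideals
$$\mathfrak e=\mathfrak i_0\subset\dots\subset\mathfrak i_r=\mathfrak g',\qquad r\le n,$$
such that $\mathfrak g$ acts skew-symmetrically on each successive quotient. They come from the lower central series of the nilpotent summand, where the action is zero, and from the compact summand with its negative Killing form.

Suppose that $\Lambda_{\mathfrak i_{j-1}}\le C\eta^\beta$ on $I$, where $0<\beta\le1$. Lift an orthonormal basis of $\mathfrak i_j/\mathfrak i_{j-1}$, and let $y$ be the vector of values of $\lambda$ on the lifts. By (9), $\dot y=\Omega(t)y+O(\eta^\beta)$ with $\Omega$ skew. Hence $|y|$ is Lipschitz with constant $C\eta^\beta$.

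Every point of $I$ lies in a subinterval of length $\tau=\eta^{-\beta/2}$. By (11),
$$\Lambda_{\mathfrak i_j}\le C\bigl(\tau^{-1/(4n)}+\tau\eta^\beta\bigr)\le C\eta^{\beta/(8n)}\quad\text{on }I.$$
Induction on $j$, starting from $\beta=1$, completes the proof. ∎

**Lemma 13.** *Let $t_0\in[0,T]$ and $0<\tau\le\infty$. If $\Lambda_{\mathfrak g'}(t)\le\beta$ for all $t\in[0,T]$ with $|t-t_0|\le\tau$, then*
$$\operatorname{dist}(z(t_0),\mathcal T)\le C\bigl(\beta+e^{-c\tau}+e^{-ct_0}+e^{-c(T-t_0)}\bigr).$$

*Proof.* Let $\bar\lambda$ be the orthogonal projection of $\lambda(t_0)$ onto the annihilator of $\mathfrak g'$. The equation $\ell_v(\bar v,0)=\bar\lambda$ has a unique solution. It is bounded, and $\bar z=(\bar v,0)\in\mathcal T$. Put
$$x=v-\bar v,\qquad y=\ell_u(z)-\ell_u(\bar z),\qquad r=\lambda-\bar\lambda.$$
By regularity, $z\mapsto(x,y)$ is bi-Lipschitz. In particular, $u$ is continuous. Moreover, (9) gives $|\dot x|+|\dot y|\le C(|z-\bar z|+|r|)$. So on each unit interval $I$,
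$$\sup_I|z-\bar z|^2\le C\int_I\bigl(|z-\bar z|^2+|r|^2\bigr)\le C. \tag{12}$$

Uniform convexity gives
$$\frac d{dt}\langle y,x\rangle=\langle\nabla\ell(z)-\nabla\ell(\bar z),z-\bar z\rangle-\langle r,x\rangle\ge c|z-\bar z|^2-C|r|^2.$$
Multiply by $\omega(t)=e^{-\kappa|t-t_0|}$ and integrate by parts. For small $\kappa$, the term containing $\dot\omega$ is absorbed, and
$$\int_0^T\omega|z-\bar z|^2\le C\int_0^T\omega|r|^2+C\bigl(\omega(0)+\omega(T)\bigr).$$
By (9), $|r(t)|\le C\beta(1+|t-t_0|)$ for $|t-t_0|\le\tau$, and $r$ is bounded elsewhere. Thus $\int\omega|r|^2\le C(\beta^2+e^{-\kappa\tau})$. Now apply (12) on a unit interval containing $t_0$. ∎

**Theorem 14.** *Let $\ell$ be regular and let the data be $R$-bounded.*

*(a) If $\mathfrak g$ is of type I, every optimal solution satisfies*
$$\operatorname{dist}(z^\star(t),\mathcal T)\le C\bigl(T^{-\gamma}+e^{-ct}+e^{-c(T-t)}\bigr)\qquad(0\le t\le T).$$

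*(b) If $\mathfrak g$ is of type I or II and $\mathfrak e$ is abelian, then for $0<\varepsilon\le1$,*
$$\mu[\Theta_T(\varepsilon)]\le C\varepsilon^{-4/\gamma}.$$

The bound in (b) is independent of $T$, as in [8, Definition 6].

*Proof.* (a) Here $\mathfrak e=0$. Apply Lemma 12 with $\eta=1/T$, and then Lemma 13 with $\tau=\infty$.

(b) Let $0<\eta\le1$. Call an integer $i\in[0,T-1]$ *bad* if $\Lambda_{\mathfrak e}(i)\ge\eta$, and let $N$ be the number of bad integers. We claim that $N\le C\eta^{-3}$.

Assume $N\geq1$. For each bad $i$, choose a unit vector $X_i\in\mathfrak e$ with $\langle\lambda(i),X_i\rangle\ge\eta$. Put
$$w=-\kappa\eta\sum_iw_{i,X_i}.$$
The summands have non-overlapping supports. By (10), for small fixed $\kappa$ the motion with velocity $v+w$ costs at most
$$J^\star-\kappa\eta^2N+C\kappa^2\eta^2N\le J^\star-c\eta^2N.$$
Since $\mathfrak e$ is an abelian ideal, its configuration is $\tilde q(t)=\exp\bigl(\int_0^t\operatorname{Ad}_qw\bigr)q(t)$, and $\operatorname{Ad}_{\tilde q}=\operatorname{Ad}_q$ on $\mathfrak e$. In particular,
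$$\tilde q(T)=\exp\Bigl(-\kappa\eta\sum_i\operatorname{Ad}_{q(i)}X_i\Bigr)q_T.$$

By Carathéodory's theorem, the sum equals $\sum_is_i\operatorname{Ad}_{q(i)}X_i$ with $s_i\in[0,N]$ and at most $n$ nonzero weights. As in (7), inserting $\exp(\kappa\eta s_iX_i)$ at these times restores the endpoint $q_T$. Lemma 5(b) and (3) give
$$c\eta^2N\le C\log(2+N)\le CN^{1/3},$$
which proves the claim.

Suppose that $t_0$ is farther than $1/\eta+2$ from $0$, from $T$ and from every bad integer. Then $\Lambda_{\mathfrak e}\le C\eta$ on $[t_0-1/\eta,t_0+1/\eta]$. Lemmas 12 and 13 give $\operatorname{dist}(z(t_0),\mathcal T)\le C_1\eta^\gamma$ with $C_1\ge1$. The remaining times have measure at most $C\eta^{-4}$. Take $\eta=(\varepsilon/C_1)^{1/\gamma}$. ∎

## 5 Converse Results

Let $\mathfrak h$ be a quotient of $\mathfrak g$ that is simple, or of the form $\mathfrak k\ltimes V$ in Definition 1. The adjoint action gives a homomorphism $q\mapsto\hat q$ from $G$ onto the adjoint group $H$ of $\mathfrak h$. Its derivative is the quotient map $v\mapsto\hat v$. If $\mathfrak h=\mathfrak k\ltimes V$, then $H$ is the corresponding connected group of similarities of $V$, because that group has trivial centre.

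**Proposition 15 (Trims can be far from optimal).** *Let $\mathfrak g$ be of type III. There are constants $R,c,C>0$, independent of $\sigma$, with the following property. For every sufficiently small $\sigma>0$ there are a quadratic regular cost and, for each $T\ge1$, $R$-bounded data such that*
$$J^\star\le C\sigma^2T,\qquad J(z)+\int_0^T|u|\ge c\sigma T-1\quad\text{for every feasible }z. \tag{13}$$
*For large $T$, every optimal solution satisfies*
$$\mu\{t:|u^\star(t)|>c\sigma/4\}\ge\frac{c^2}{32C}\,T.$$

*Proof.* Write the quotient as $\mathfrak h=\mathfrak k\oplus\mathfrak p$. Here $\mathfrak p=V$ in the Euclidean case, and this is a Cartan decomposition in the simple case. The group $H$ acts isometrically on $V$ or on the symmetric space, with a base point $o$ fixed by $\mathfrak k$.

Choose $\xi\in\mathfrak k$ with $[\xi,\mathfrak p]\neq0$. Choose $Y\in[\xi,\mathfrak p]$ such that $\exp(tY)o$ has unit speed, so that $d(o,\exp(tY)o)=|t|$. The map $\operatorname{ad}\xi$ is skew for a suitable inner product on $\mathfrak h$. Let $P$ be the projection onto its kernel along its image.

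Let $\iota:\mathfrak h\to\mathfrak g$ be a linear right inverse of the quotient map. For $0<\sigma\le1$, put $x=\hat v-\xi$ and
$$\ell(v,u)=\tfrac12|v-\iota\xi|^2+\tfrac1{2\sigma}|Px|^2+\tfrac12|u|^2.$$
As data, take the boundary values of the motion
$$v(t)=\iota\bigl(\xi+\sigma e^{-t\operatorname{ad}\xi}Y\bigr).$$
Along it, $Px=0$, so its cost is at most $C\sigma^2T$. It projects to $\hat q(t)=\exp(\sigma tY)\exp(t\xi)$, so $d(o,\hat q_To)=\sigma T$.

For the lower bound we use a guiding centre, as in averaging theory. Choose a linear map $B$ with $[\xi,Bx]=Px-x$. Let $k:\mathfrak h\to H$ be smooth, equal to $\exp(Bx)$ near $x=0$, and equal to the identity outside a compact set. Then
$$\operatorname{Ad}_{k(x)^{-1}}(\xi+x)=\xi+Px+O(|x|^2).$$
This follows from Taylor's formula near zero and holds trivially away from zero.

Along any feasible motion, the body velocity of $\hat q\,k(x)$ is this expression plus $O(|u|)$. Since $\xi$ fixes $o$, the curve $y=\hat q\,k(x)\,o$ satisfies
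$$|\dot y|\le C\bigl(|Px|+|x|^2+|u|\bigr)\le\frac\sigma2+C\bigl(\ell(z)+|u|\bigr).$$
The second step is Young's inequality, and the constants do not depend on $\sigma$. As $y$ stays within a bounded distance of $\hat q\,o$, integration gives $\sigma T/2\le C(1+J+\int|u|)$. This proves (13).

For small $\sigma$ and large $T$, (13) gives $\int|u^\star|\ge c\sigma T/2$ and $\int|u^\star|^2\le2C\sigma^2T$. The set $\{|u^\star|>c\sigma/4\}$ contributes at least $c\sigma T/4$ to the first integral. The Cauchy–Schwarz inequality yields the last claim. ∎

**Proposition 16 (A maneuver in mid-horizon).** *Let $\mathfrak g$ be of type II. There are a quadratic regular cost and a family of $R$-bounded data such that, for large $T$, every optimal solution satisfies*
$$\int_{t_*}^{t_*+C}|u^\star|\,dt\ge\frac12\qquad\text{for some }t_*=T/2+O(\sqrt T).$$

*Proof.* By Lemma 2, $G$ acts on a Euclidean space by maps $x\mapsto e^{\chi(g)}O(g)x+b(g)$. Here $O(g)$ is orthogonal, and the homomorphism $\chi:G\to\mathbb R$ is nonzero. Rescale the norm on $\mathfrak g$ so that $|d\chi|=1$. Choose a unit vector $X$ with $d\chi(X)=1$, and $Y\in\mathfrak g$ such that $\exp Y$ acts as a unit translation. Take
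$$\ell=\tfrac12(|v|^2+|u|^2),\qquad v_0=v_T=0,\qquad q_T=\exp(TX/2)\exp(Y)\exp(-TX/2).$$
Then $\chi(q_T)=0$ and $|b(q_T)|=e^{T/2}$. Lemma 5(b) gives $J^\star\le T/2+C$.

Let $s=\chi(q^\star)$, let $\bar s=s(t_*)$ be its maximum, and put
$$D=\int_0^T\bigl((|\dot s|-1)^2+\ddot s^2\bigr)dt.$$
Since $|\dot s|\le|v^\star|$ and $|\ddot s|\le|u^\star|$, we have $2J^\star\ge D+2\int|\dot s|-T\ge D+4\bar s-T$. Hence
$$D\le4(T/2-\bar s)+C. \tag{14}$$

Put $\omega=e^{s-\bar s}\le1$. By Lemma 6, the derivative of $b(q^\star)$ is bounded by $Ce^s$, so $e^{T/2-\bar s}\le C\int\omega$. Integration by parts gives
$$\int\omega\dot s^2=-\int\omega\ddot s\le\tfrac14\int\omega+\int\ddot s^2.$$
Together with $1\le2\dot s^2+2(|\dot s|-1)^2$, this yields $\int\omega\le4D$. Thus $T/2-\bar s\le\log(CD)$. Now (14) forces $D\le C$, and therefore $\bar s\ge T/2-C$.

Since $\bar s\le\min(t_*,T-t_*)+\sqrt{DT}$, we get $t_*=T/2+O(\sqrt T)$. Finally, $\dot s(t_*)=0$, while $\{|\dot s|<1/2\}$ has measure at most $4D$. So $|\dot s|$ reaches $1/2$ within the time $4D+1$ after $t_*$. ∎

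**Theorem 17 (Characterization).** *Let $G$ be a connected Lie group. The optimal solutions of OCP (4)*

*(a) move on trims on average for every regular cost if and only if $\mathfrak g$ is not of type III;*

*(b) move on trims pointwise for every regular cost if and only if $\mathfrak g$ is of type I.*

*Proof.* Since $|u|\le\operatorname{dist}(z,\mathcal T)$, sufficiency follows from Lemma 8 with Theorem 10, and from Theorem 14(a). Proposition 15 excludes both properties for type III. Proposition 16 excludes the pointwise property for type II. ∎

## 6 Illustrative Examples

**Rigid motions and similarities.** The groups $SE(d)$, $d\ge2$, are of type III. On $SE(2)$, the kernel of $\operatorname{ad}\xi$ is $\mathbb R\xi$, which fixes $o$. So the penalty on $Px$ in Proposition 15 is not needed, and (13) holds for the single cost
$$\ell=\tfrac12\bigl(|v-\xi|^2+|u|^2\bigr).$$
This describes a planar body that prefers to spin. Spinning while translating at speed $\sigma$ costs $O(\sigma^2)$ per unit time. Any plan with $\int|u|=o(T)$ asymptotically costs at least $c\sigma$ per unit time. The ratio is unbounded as $\sigma\to0$.

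Now add the dilations. Every nonzero ideal of $(\mathbb R\oplus\mathfrak{so}(d))\ltimes\mathbb R^d$ contains $\mathbb R^d$, so all proper quotients are of type I. The algebra itself has the contracted ideal $\mathfrak e=\mathbb R^d$ and is of type II. By Theorem 14(b), for regular costs the time spent away from trims is bounded independently of $T$.

**The Engel group.** For the distance to $\mathcal T$, the rate $1/T$ of [8, Theorem 12] can fail even in type I. The mechanism is the rigidity of the abnormal Engel line [4], used for word metrics in [1].

Let $X_1,\dots,X_4$ be orthonormal, with nonzero brackets $[X_1,X_2]=X_3$ and $[X_1,X_3]=X_4$. On the simply connected group, write $q=\exp(x_2X_2+x_3X_3+x_4X_4)\exp(x_1X_1)$. Then
$$\dot x_1=v_1,\qquad\dot x_2=v_2,\qquad\dot x_4=v_4+x_1v_3+\tfrac12x_1^2v_2.$$
Take $\ell=\frac12(|v|^2+|u|^2)$, so that $\mathcal T=\{v_3=v_4=0,\ u=0\}$. Choose $v_0=v_T=X_2-\varepsilon X_4$ and $q_T=\exp(Tv_0)$.

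For an optimal solution, put $D=\int|v-X_2|^2$ and $E=\int x_1^2$. Since $\int v_2=T$, comparison with the trim $v_0$ gives $D\le\varepsilon^2T$. Using $\max x_1^2\le2\sqrt{ED}$ and Young's inequality, we obtain
$$-\varepsilon T=x_4(T)\ge\int v_4+\tfrac12E-(ED)^{1/2}-(ED)^{3/4}\ge\int v_4-C(D+D^3).$$
For $\varepsilon=\kappa T^{-2/5}$ with small $\kappa$, it follows that $\int v_4\le-\varepsilon T/2$. Hence
$$\frac1T\int_0^T\operatorname{dist}(z^\star,\mathcal T)\,dt\ge cT^{-2/5},\qquad\int_0^T\operatorname{dist}(z^\star,\mathcal T)^2\,dt\ge cT^{1/5}.$$
On this group, Theorem 14(a) therefore cannot hold with an exponent above $2/5$, and the right-hand side of (8) cannot be replaced by a constant.

## 7 Conclusions

For unconstrained, fully actuated systems, the quotients of the Lie algebra decide whether long optimal motions follow trims for every regular cost. When they do, the relevant trims solve a steady-state problem with prescribed velocity in $\mathfrak g/[\mathfrak g,\mathfrak g]$.

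Our exponents are not claimed to be sharp. For type II with non-abelian $\mathfrak e$, we do not know whether the time spent away from trims is bounded independently of the horizon. Underactuated and constrained systems are not covered.
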